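# The Critical Block Length in Universal Coding for Multiple Decoders with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet lossy coding system is considered, in which several decoders receive side information through a known memoryless channel. One code of length $n$ is required to meet prescribed distortion levels on every sequence on which some block code of the same rate and of length at most $k$ meets them. Up to arbitrarily small losses, this is possible for all levels until $k$ reaches about $(\log n)/E_c$. A single-letter formula for $E_c$ is given for systems in which zero distortion at a decoder amounts to recovery of the source. It holds for one or two decoders with arbitrary channels. It also holds for any number of decoders under a connectivity condition, which covers strictly positive channels and index-coding side information. The formula shows that two decoders together can need exponentially longer data than either of them alone.

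## I. Introduction

Kuzuoka, Kimura, and Uyematsu [1] studied the following system. An encoder observes a sequence $x^n$ and sends one message of rate $R$ to $J$ decoders. A known memoryless channel with input $x^n$ produces, for each $j$, side information $Y_j^n$ and a target $Z_j^n$. The $j$-th decoder must estimate its target within distortion $\Delta_j$.

Their universal code for ergodic sources rests on a statement about individual sequences: one code of length $n$ serves every $x^n$ that is served by some block code of length at most $k_n=\log\log n$. In this paper, we ask how far $k_n$ can be raised by any method.

Write $k_n=(\log n)/E$, so that matching codes of length $k$ takes $2^{kE}$ source symbols. Without side information, Ziv's method of transmitting the codebook [2] works for $E>R$. The count of decoder tables in [1] allows any $E>R+\max_j\log|\mathcal Y_j|$. For one decoder, Merhav and Ziv [3] transmit the empirical distribution of the blocks, which allows $E>\log|\mathcal X|$. They also find the critical growth rate of the number of states of a finite-state reference code. Their converse, which is the closest earlier lower bound, uses a reference decoder that ignores the side information. Other universal schemes for a known channel appear in [4], [5]. A related threshold, for estimating block distributions, is studied in [6].

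We determine the critical value of $E$ for a class of systems that includes the Wyner–Ziv problem [7], the problem where side information may be absent [8], and complementary delivery [9], each with Hamming distortion. The formula is single-letter, although no single-letter rate-distortion region is known for the class.

The answer is not the maximum of the answers for the individual decoders. In a binary example, the two decoders have exponents $R$ and $0$ separately, and exponent $1$ together. Whether two decoders interact in this way depends on the connected components of their confusability graphs. The main step is a converse for memoryless sources (Lemma 3). It gives a graph condition under which no optimal Wyner–Ziv code for one decoder lets another decoder recover the source. No degradedness is assumed.

Three ingredients are adapted from earlier work. Lemma 1 uses the truncation argument of channel resolvability [10]. Lemma 2 uses a reference code that memorizes the data, as in [3]. The masking step in our code follows the modulo-sum idea of complementary delivery [9].

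## II. Main Result

We begin with notation. All alphabets are finite, logarithms are to the base 2, and $\mathcal J=\{1,\dots,J\}$. A rate $R>0$ is fixed throughout.

A *system* consists of a memoryless channel $W$ from $\mathcal X$ to $\prod_j(\mathcal Y_j\times\mathcal Z_j)$ and distortion measures $d^{(j)}:\tilde{\mathcal Z}_j\times\mathcal Z_j\to[0,1]$. Let $W_j$ be the marginal channel from $\mathcal X$ to $\mathcal Y_j$. For a distribution $P$ on $\mathcal X$, let $PW_j$ be the output distribution, and put
$$
H_j(P)=H(P)-I(P,W_j),\qquad F_j(P)=\min\{H(P),\,R+I(P,W_j)\}.
$$
Thus $H_j(P)=H(X|Y_j)$ when $X\sim P$.

An *$n$-length code* $C_n$ consists of an encoder $\phi_n:\mathcal X^n\to\{1,\dots,M\}$ and decoders $\psi_n^{(j)}:\{1,\dots,M\}\times\mathcal Y_j^n\to\tilde{\mathcal Z}_j^n$. Its rate is $(1/n)\log M$. We write $\bar d^{(j)}(x^n,C_n)$ for the per-letter distortion of the $j$-th decoder on input $x^n$, averaged over the channel.

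Let $\Delta=(\Delta_1,\dots,\Delta_J)$. The pair $(R,\Delta)$ is *achievable for $P$* if, for every $\epsilon>0$ and all large $n$, some code of rate at most $R+\epsilon$ has expected distortions at most $\Delta_j+\epsilon$ under $P^n$. The set of achievable pairs is closed, and it is convex by time sharing.

**Definition 1.** Let $\mathcal G_{n,k}(\Delta)$ be the set of $x^n$ with the following property. There are $l\le k$, $0\le s<l$, and an $l$-length code $C_l$ of rate at most $R$ such that
$$
\frac1N\sum_{t=1}^N\bar d^{(j)}(a_t,C_l)\le\Delta_j,\qquad\forall j\in\mathcal J,
$$
where $a_1,\dots,a_N$ are the $N=\lfloor (n-s)/l\rfloor$ consecutive $l$-blocks that follow the first $s$ symbols of $x^n$.

Up to small slack terms, this is the set used in [1], where $k=\log\log n$.

**Definition 2.** A number $E>0$ is *admissible* if, for every $\Delta$, every $\delta>0$, and all large $n$, there is a code $\bar C_n$ of rate at most $R+\delta$ such that
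$$
\bar d^{(j)}(x^n,\bar C_n)\le\Delta_j+\delta
$$
for all $j\in\mathcal J$ and all $x^n\in\mathcal G_{n,\lfloor(\log n)/E\rfloor}(\Delta)$. The *critical exponent* $E_c$ is the infimum of the admissible numbers.

Let $\Gamma_j$ be the confusability graph [11] of $W_j$. Its vertex set is $\mathcal X$, and $x\ne x'$ are adjacent if $W_j(y|x)W_j(y|x')>0$ for some $y$. The $j$-th decoder always knows the connected component of $\Gamma_j$ that contains the source symbol; this is the common part of Gács and Körner [12]. For $\mathcal A\subseteq\mathcal J$, let $\Gamma_{\mathcal A}$ be the graph on $\mathcal X$ whose edges are those of the $\Gamma_i$, $i\in\mathcal A$.

We write $i\to j$ if some edge of $\Gamma_j$ has both ends in one component of $\Gamma_i$. In particular, $i\to i$ whenever $\Gamma_i$ has an edge.

**Definition 3.** A system is *faithful* if the following hold for every $j$.

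- The target is a function $Z_j=\zeta_j(X)$ of the source symbol.
- $\tilde{\mathcal Z}_j=\mathcal Z_j$, and $d^{(j)}(\tilde z,z)=0$ if and only if $\tilde z=z$.
- $\zeta_j$ takes different values at the two ends of every edge of $\Gamma_j$, so that $(Y_j,Z_j)$ determines $X$.

For example, $Z_j=X$ with Hamming distortion gives a faithful system for any channels $W_j$. We also use the following condition.

**(C)** For every $j$ and $\mathcal A\subseteq\mathcal J\setminus\{j\}$, if an edge of $\Gamma_j$ has both ends in one component of $\Gamma_{\mathcal A}$, then $i\to j$ for some $i\in\mathcal A$.

Condition (C) is automatic for $J\le2$. It holds for any $J$ if all the $\Gamma_j$ are connected, as they are for strictly positive channels.

It also holds if $\mathcal X$ is a product set and each $Y_j$ is a subset of the coordinates of $X$, as in index coding. Indeed, the ends of the edge in question differ in a coordinate that is hidden from decoder $j$ and from some decoder $i\in\mathcal A$. Changing that coordinate alone gives a common edge of $\Gamma_i$ and $\Gamma_j$.

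**Theorem 1.** *Let*
$$
E^*=\sup\{F_j(P):\ i,j\in\mathcal J,\ \ i\to j,\ \ H_i(P)>R\},\tag{1}
$$
*where $P$ ranges over the distributions on $\mathcal X$, and $\sup\emptyset=0$.*

1. *For every system, $E_c\le\max_{P,j}F_j(P)$.*
2. *For every faithful system, $E_c\ge E^*$.*
3. *For every faithful system that satisfies (C), $E_c=E^*$. In particular, this holds for every faithful system with one or two decoders.*

The examples below use Hamming distortion.

**Example 1 (Wyner–Ziv coding).** Let $J=1$ and $Z_1=X$. If a capacity-achieving input $P$ of $W_1$ has $H_1(P)>R$, then $E_c$ equals $R$ plus the capacity of $W_1$.

**Example 2 (side information may be absent).** Let $X$ be binary and $Z_1=Z_2=X$. Let $Y_1$ be constant, and let $W_2$ be a binary symmetric channel with crossover probability $0<p<1/2$. For $R<1$,
$$
E_c=\min\{1,\ R+1-h_b(p)\},
$$
where $h_b$ is the binary entropy function.

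Suppose that $h_b(p)\le R<1$. Then the first decoder alone has exponent $R$, the second alone has exponent $0$, and the pair has exponent $1$. Thus, adding a decoder that poses no difficulty by itself raises the required data length from about $2^{kR}$ to about $2^k$. Here $R$ may be arbitrarily small if $p$ is. At $p=0$, the graph $\Gamma_2$ loses its edge and $E_c$ drops back to $R$.

**Example 3 (complementary delivery).** Let $X=(X_1,X_2)$ with alphabet sizes $q_1\ge q_2$, and let $Y_1=X_2$, $Y_2=X_1$, and $Z_j=X_j$. Neither $1\to2$ nor $2\to1$ holds, so the decoders do not interact:
$$
E_c=\begin{cases}R+\log q_1,&R<\log q_2,\\ R+\log q_2,&\log q_2\le R<\log q_1,\\ 0,&R\ge\log q_1.\end{cases}
$$

We do not determine $E_c$ in general for systems that are not faithful, or for systems with $J\ge3$ that violate (C). The next section proves the theorem, using three lemmas from the appendix.

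## III. Proof of Theorem 1

We first prove the upper bounds in parts 1 and 3. Let $\bar E$ denote the bound in question.

To each $P$ we attach a set $\mathcal A(P)$ of decoders, which will imitate the reference code on blocks of type $P$. The other decoders will recover these blocks almost losslessly.

For part 1, let $\mathcal A(P)=\mathcal J$. For part 3, put $\mathcal B(P)=\{i:H_i(P)>R\}$. If $i\to j$ for some $i\in\mathcal B(P)$ and $j\notin\mathcal B(P)$, let $\mathcal A(P)=\mathcal J$. Otherwise, let $\mathcal A(P)=\mathcal B(P)$. These sets have two properties.

- **(P1)** If $j\in\mathcal A(P)$, then $F_j(P)\le\bar E$.
- **(P2)** If $j\notin\mathcal A(P)$, then $H_j(P)\le R$, and every edge of $\Gamma_j$ joins two different components of $\Gamma_{\mathcal A(P)}$.

Both are trivial for part 1. In the first case of part 3, the decoder $j\notin\mathcal B(P)$ with $i\to j$ gives $H(P)=F_j(P)\le E^*$, which implies (P1) for all decoders. In the second case, (P1) holds because $i\to i$ for $i\in\mathcal B(P)$, and (P2) follows from (C).

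Fix $E>\bar E$, $\Delta$, and $\delta>0$. Choose $\epsilon>0$ with $\bar E+2\epsilon<E$ and $3\epsilon\le\delta$. Put $k=\lfloor(\log n)/E\rfloor$ and
$$
\eta_l=\sum_{j\in\mathcal J}|\tilde{\mathcal Z}_j|\left(2^{-l\epsilon/2}+\frac{8|\mathcal Y_j|}{l\epsilon^2}\right).
$$

Let $\mathcal T_P\subseteq\mathcal X^l$ be a type class. For $a\in\mathcal T_P$ and $Y^l\sim W_j^l(\cdot|a)$, Chebyshev's inequality gives
$$
\Pr\left\{\left|\log\frac{W_j^l(Y^l|a)}{(PW_j)^l(Y^l)}-lI(P,W_j)\right|>l\epsilon\right\}\le\frac{4|\mathcal Y_j|}{l\epsilon^2}.\tag{2}
$$
Indeed, the variance is at most $4l|\mathcal Y_j|$, because $\log^2(p/q)\le\log^2p+\log^2q$ and $p\log^2p\le2$ for $p,q\in(0,1]$.

### A. Construction of the Code

Let
$$
e_j(x,y,\tilde z)=\mathbb E[d^{(j)}(\tilde z,Z_j)\mid X=x,\,Y_j=y],
$$
with $e_j=0$ if $W_j(y|x)=0$. A list $\mathcal L$ of pairs $(a,m)\in\mathcal X^l\times\{1,\dots,\lfloor2^{lR}\rfloor\}$ defines an *empirical decoder* for each $j$. Given a message $m$ and side information $y$, its output at position $u$ is the first $\tilde z$ that minimizes
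$$
\sum_{(a,m')\in\mathcal L}\mathbf 1\{m'=m\}\,W_j^l(y|a)\,e_j(a(u),y(u),\tilde z).
$$
Let $c_j(a,m)$ be the expected distortion of this decoder when the source block is $a$ and the message is $m$.

For a type $P$ and a vector $v\in\{0,\dots,l\}^{\mathcal A(P)}$, let $\mu_v(a)$ be the smallest $m$ such that
$$
c_j(a,m)\le v_j/l,\qquad\forall j\in\mathcal A(P).
$$
Put $\mu_v(a)=1$ if there is no such $m$. Anyone who knows $\mathcal L$, $P$, and $v$ can compute $\mu_v$. It will replace the reference encoder, whose description may be too long to send.

We write $\mu_v(a)$ as a binary vector of length $b=\lceil l(R+2\epsilon)\rceil$. Let $\kappa_P(a)$ be a binary vector of length $l\lceil\log|\mathcal X|\rceil$ that records the component of $\Gamma_{\mathcal A(P)}$ containing each symbol of $a$.

Now let $x^n\in\mathcal G_{n,k}(\Delta)$; other sequences are encoded arbitrarily. Take a reference code as in Definition 1, concatenate $\lfloor k/l\rfloor$ copies of it, and call the new length $l$ again. Then $k/2<l\le k$. The new blocks $a_t$ cover all but at most $2k$ symbols, and
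$$
l\sum_t\bar d^{(j)}(a_t,C_l)\le n\Delta_j,\qquad\forall j\in\mathcal J.\tag{3}
$$
Let $Q_P$ be the empirical distribution of the blocks of type $P$.

*Encoder:*

1. Send $l$, $s$, and the set of types that occur among the blocks.
2. For each such type $P$, send the list $\mathcal L_P$ that Lemma 1 provides for $Q_P$ and $C_l$. Send also a binary matrix $G_P$ with $b$ rows, to be chosen below.
3. For each block $a$, send its type $P$, the integers $v_j=\lceil l\,c_j(a,\phi_l(a))\rceil$ for $j\in\mathcal A(P)$, and the vector
$$
w=\mu_v(a)\oplus G_P\kappa_P(a).
$$
Here $c_j$ and $\mu_v$ are computed from $\mathcal L_P$, and the arithmetic is modulo 2.

*Decoder $j$*, on a block of type $P$ with side information $y$:

1. If $j\in\mathcal A(P)$, compute $\kappa_P(a)$ from $y$. This is possible because the inputs that can produce a given output lie in one component of $\Gamma_j$. Recover $\mu_v(a)$ from $w$ and apply the empirical decoder.
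2. If $j\notin\mathcal A(P)$, form the set
$$
\mathcal N(y)=\{a'\in\mathcal T_P:\ W_j^l(y|a')\ge2^{l(I(P,W_j)-\epsilon)}(PW_j)^l(y)\}.
$$
If exactly one $a'\in\mathcal N(y)$ satisfies $\mu_v(a')\oplus G_P\kappa_P(a')=w$, output $\zeta_j$ of its symbols.

All remaining outputs are arbitrary.

### B. Performance of the Code

There are at most $(l+1)^{|\mathcal X|}$ types. Each list has $\lceil2^{l(\bar E+2\epsilon)}\rceil$ entries of $O(l)$ bits, and each matrix takes $O(l^2)$ bits. Hence the first two steps of the encoder use at most
$$
n^{(\bar E+2\epsilon)/E}(\log n)^{O(1)}=o(n)
$$
bits. The third step uses $b+O(\log l)$ bits per block. After padding to a fixed length, the rate is at most $R+2\epsilon+o(1)$, which is below $R+\delta$ for large $n$.

Consider the blocks of type $P$, and first let $j\in\mathcal A(P)$. The message $\phi_l(a)$ meets the constraints that define $\mu_v(a)$, so
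$$
c_j(a,\mu_v(a))\le c_j(a,\phi_l(a))+1/l.
$$
By Lemma 1, the average distortion on these blocks exceeds that of $C_l$ by at most $\eta_l+1/l$.

Next let $j\notin\mathcal A(P)$. Since $\sum_{a'\in\mathcal T_P}2^{-lH(P)}W_j^l(y|a')\le(PW_j)^l(y)$, property (P2) gives
$$
|\mathcal N(y)|\le2^{l(H_j(P)+\epsilon)}\le2^{l(R+\epsilon)}
$$
for every $y$ that can occur. By (2), the true block $a$ lies in $\mathcal N(Y^l)$ except with probability at most $4|\mathcal Y_j|/(l\epsilon^2)$.

Any other $a'\in\mathcal N(Y^l)$ differs from $a$ at some position, and the two symbols there are adjacent in $\Gamma_j$. By (P2), $\kappa_P(a')\ne\kappa_P(a)$. If $G_P$ is uniformly random, then $a'$ passes the decoder's test with probability $2^{-b}$. The error probability is therefore at most
$$
\frac{4|\mathcal Y_j|}{l\epsilon^2}+2^{-l\epsilon}.
$$
Averaging over $Q_P$ and summing over $j$, we find one matrix $G_P$ for which every decoder outside $\mathcal A(P)$ has average error probability at most $\eta_l$. Correct decoding gives zero distortion, because this case arises only for faithful systems.

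Summing over the types and using (3), we obtain
$$
\bar d^{(j)}(x^n,\bar C_n)\le\Delta_j+\eta_l+\frac1l+\frac{2k}{n},\qquad\forall j\in\mathcal J.
$$
Since $l>k/2\to\infty$, the number $E$ is admissible. This proves both upper bounds.

### C. Optimality of the Exponent

Let the system be faithful. Small distortion at decoder $j$ implies a small symbol error probability for $Z_j$, and hence for $X$. By Fano's inequality, there is a function $f$, with $f(\alpha)\to0$ as $\alpha\to0$, such that
$$
H(X^m\mid\phi_m(X^m),Y_j^m)\le mf(\alpha)\tag{4}
$$
for every $m$-length code whose expected distortion at decoder $j$ is at most $\alpha$. Together with the Slepian–Wolf theorem [13], this shows that decoder $j$ alone can achieve zero distortion for $P$ at rate $R$ if and only if $H_j(P)\le R$.

Suppose that some $E<E^*$ is admissible. By (1), there are $i\to j$ and $P$ such that
$$
H_i(P)>R,\qquad H(P)>E,\qquad R+I(P,W_j)>E.
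$$
The inequalities are strict, so we may assume that $P$ has full support. We ignore all decoders other than $i$ and $j$ by setting their distortion levels to 1.

First suppose that $H_j(P)>R$. Apply Lemma 2 to a code with a single codeword. It shows that $\Delta_j=0$ is achievable for $P$ at rate $R$, which is a contradiction.

Next suppose that $H_j(P)\le R$, so that $j\ne i$. Let $D$ be the least distortion that decoder $i$ alone can achieve for $P$ at rate $R$. Let $D^*$ be the least distortion that it can achieve while $\Delta_j=0$. By Lemma 3, $D^*>D$.

Time sharing between the distortion pairs $(D^*,0)$ and $(D,1)$ shows that
$$
\bigl(D^*-\alpha(D^*-D),\ \alpha\bigr)
$$
is achievable for $0<\alpha<1$. By leaving a small fraction of the symbols unencoded, we obtain an $m$-length code of rate at most $R$ with distortion $D'<D^*$ at decoder $i$ and at most $2\alpha$ at decoder $j$. For small $\alpha$, (4) gives
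$$
\frac1mI(X^m;\phi_m(X^m),Y_j^m)\ge H(P)-f(2\alpha)>E.
$$
By Lemma 2, the pair $(D',0)$ is achievable at rate $R$. This contradicts the definition of $D^*$.

Hence $E_c\ge E^*$, and Theorem 1 is proved. ∎

## Appendix

The first lemma uses the notation of Section III.

**Lemma 1.** *Let $Q$ be a distribution on $\mathcal T_P$, and let $C_l$ have rate at most $R$. There is a list of $K=\lceil2^{l(\bar E+2\epsilon)}\rceil$ pairs such that*
$$
\sum_aQ(a)\,c_j(a,\phi_l(a))\le\sum_aQ(a)\,\bar d^{(j)}(a,C_l)+\eta_l,\qquad\forall j\in\mathcal A(P).
$$

*Proof.* Draw $A_1,\dots,A_K$ independently from $Q$, and list the pairs $(A_t,\phi_l(A_t))$. Fix $j\in\mathcal A(P)$, and put
$$
p_a(m,y)=\mathbf 1\{\phi_l(a)=m\}W_j^l(y|a),\qquad\Lambda=2^{l(\bar E+\epsilon)}.
$$
We claim that there is a distribution $V$ on the pairs $(m,y)$ such that
$$
p_a\{(m,y):p_a(m,y)>\Lambda V(m,y)\}\le\frac{4|\mathcal Y_j|}{l\epsilon^2},\qquad\forall a\in\mathcal T_P.\tag{5}
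$$
If $R+I(P,W_j)\le\bar E$, take $V(m,y)=(PW_j)^l(y)/\lfloor2^{lR}\rfloor$ and use (2). Otherwise $H(P)\le\bar E$ by (P1). In that case, take $V$ to be the average of $p_a$ over $\mathcal T_P$, so that $p_a\le2^{lH(P)}V$ everywhere.

Fix a position $u$ and a symbol $\tilde z$, and put
$$
g_a(m,y)=p_a(m,y)\,e_j(a(u),y(u),\tilde z).
$$
Let $\bar g_{u,\tilde z}$ be the mean of $g_a$ under $Q$, and let $\hat g_{u,\tilde z}$ be its mean over the sample.

Split $g_a$ according to whether $p_a\le\Lambda V$. On the part where this holds, the sample mean at $(m,y)$ has variance at most
$$
\frac{\Lambda V(m,y)}{K}\sum_aQ(a)p_a(m,y).
$$
We apply the Cauchy–Schwarz inequality to this part and (5) to the other. This gives
$$
\mathbb E\sum_{m,y}|\hat g_{u,\tilde z}-\bar g_{u,\tilde z}|\le\sqrt{\frac{\Lambda}{K}}+\frac{8|\mathcal Y_j|}{l\epsilon^2}\le2^{-l\epsilon/2}+\frac{8|\mathcal Y_j|}{l\epsilon^2}.\tag{6}
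$$

For each $(u,m,y)$, the best decoder for $\phi_l$ under $Q$ minimizes $\bar g_{u,\tilde z}(m,y)$ over $\tilde z$. The empirical decoder minimizes $\hat g_{u,\tilde z}(m,y)$. Its distortion therefore exceeds the optimum by a nonnegative amount that is at most
$$
\frac1l\sum_{u,\tilde z}\sum_{m,y}|\hat g_{u,\tilde z}-\bar g_{u,\tilde z}|.
$$
By (6), the sum of these excesses over $j\in\mathcal A(P)$ has expectation at most $\eta_l$. Hence some list has the stated property. ∎

The second lemma shows that, if $E$ were admissible, a decoder with enough information to identify a block of the data could be given zero distortion at no cost.

**Lemma 2.** *Let the system be faithful, let $E$ be admissible, and let $H(P)>E$. Suppose that an $m$-length code of rate $r\le R$ has expected distortions $\Delta$ under $P^m$, and that*
$$
I_0+R-r>E,\qquad\text{where}\quad I_0=\frac1mI(X^m;\phi_m(X^m),Y_j^m).
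$$
*Let $\Delta'$ be $\Delta$ with its $j$-th entry replaced by $0$. Then $(R,\Delta')$ is achievable for $P$.*

*Proof.* Let $X^n\sim P^n$ and $l=\lfloor(\log n)/E\rfloor$. Cut $X^n$ into $l$-blocks $A_1,\dots,A_N$, and note that $N\le2^{(l+1)E}$. Choose $\theta$ and $\theta'$ with
$$
E-(R-r)<\theta<I_0,\qquad E<\theta'<H(P).
$$
We construct an $l$-length reference code that depends on $X^n$.

Let $\Phi(a)$ consist of the codewords that $\phi_m$ assigns to the $\lfloor l/m\rfloor$ complete subblocks of $a$. Let $t(a)$ be the first index with $A_t=a$, or $0$ if there is none. Put $L=\lfloor2^{l(R-r)}\rfloor$. The encoder sends $\Phi(a)$ and $t(a)\bmod L$, so its rate is at most $R$. The decoders other than $j$ apply the given $m$-length decoders to the subblocks.

Let $\imath(a;c,y)$ be the sum, over the subblocks, of the information density between $X^m$ and $(\phi_m(X^m),Y_j^m)$. On receiving $c=\Phi(a)$ and $y$, decoder $j$ looks for a unique index $t'$ in the received residue class with $\imath(A_{t'};c,y)>l\theta$. It outputs $\zeta_j$ of the symbols of $A_{t'}$.

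On the block $A_t$, this decoder can fail in only three ways.

1. An earlier block equals $A_t$. This has probability at most $\Pr\{P^l(A_t)>2^{-l\theta'}\}+N2^{-l\theta'}$.
2. The information density of the true block is at most $l\theta$.
3. Another index congruent to $t$ passes the test. There are at most $N/L$ such indices. Each of their blocks is independent of $A_t$ and its side information, so it passes with probability at most $2^{-l\theta}$ by Markov's inequality.

By the choice of $\theta$ and $\theta'$ and the law of large numbers, all three probabilities tend to zero uniformly in $t$. Thus the average distortion of decoder $j$ over the blocks tends to zero in probability. The averages at the other decoders tend to the corresponding entries of $\Delta$, again by the law of large numbers.

Hence, for every $\delta>0$,
$$
\Pr\{X^n\in\mathcal G_{n,l}(\Delta'+\delta\mathbf 1)\}\to1.
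$$
The codes supplied by Definition 2 therefore have rate at most $R+\delta$ and expected distortions at most $\Delta'+(2\delta+o(1))\mathbf 1$ under $P^n$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *Let the system be faithful, let $P$ have full support, and suppose that $H_i(P)>R$ and $i\to j$. Let $D$ be the least distortion that decoder $i$ alone can achieve for $P$ at rate $R$. Then $\Delta_i=D$ and $\Delta_j=0$ are not simultaneously achievable for $P$ at rate $R$.*

The pair $(Y_i,Y_j)$ may determine $X$ even though $i\to j$. This happens, for instance, if $\Gamma_i$ is a path with three vertices and $\Gamma_j$ is the edge joining its ends. So it is not enough to reveal $Y_i^n$ to decoder $j$. Instead, we let the source take a random walk along $\Gamma_i$ that keeps the message fixed.

*Proof.* For a distribution $u$ on $\mathcal X$, define the continuous functions
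$$
h(u)=H_i(u),\qquad e(u)=\sum_y\min_{\tilde z}\sum_xu(x)W_i(y|x)\,d^{(i)}(\tilde z,\zeta_i(x)).
$$
Let $\beta(u,y)$ be the posterior distribution $x\mapsto u(x)W_i(y|x)/(uW_i)(y)$.

We use the Wyner–Ziv theorem [7], with the auxiliary variable represented by the posterior that it induces on $\mathcal X$. It states that the least rate for distortion $\alpha$ at decoder $i$ alone is
$$
R_{\rm WZ}(\alpha)=\min\{h(P)-\mathbb Eh(U):\ \mathbb EU=P,\ \mathbb Ee(U)\le\alpha\},\tag{7}
$$
where $U$ is a random distribution on $\mathcal X$. By Carathéodory's theorem, it does not matter whether $U$ is required to take finitely many values. The function $R_{\rm WZ}$ is convex, continuous, and nonincreasing. Faithfulness gives $R_{\rm WZ}(0)=h(P)>R$. Hence $D>0$ and $R_{\rm WZ}(D)=R$.

Suppose that a sequence of codes, with $n\to\infty$, achieves $\Delta_i=D$ and $\Delta_j=0$ at rate $R$. Bold letters will denote sequences of length $n$.

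*Step 1: the walk and its limit.* Let $\mathbf X\sim P^n$, and let $\mathbf Y$ be its output through $W_i$. Let $S$ consist of $\phi_n(\mathbf X)$ and the $\Gamma_i$-components of all the symbols of $\mathbf X$. Let $U_t$ be the conditional distribution of $X_t$ given $S$ and $(Y_{t'})_{t'\ne t}$. Then $U_t$ is supported in one component of $\Gamma_i$, and the conditional distribution of $X_t$ given $(S,\mathbf Y)$ is $\beta(U_t,Y_t)$.

Put $r=|\mathcal X|$ and $\mathbf Y^{(0)}=\mathbf Y$. Using fresh randomness at each stage, generate
$$
\mathbf Y^{(0)}\to\mathbf X^{(1)}\to\mathbf Y^{(1)}\to\cdots\to\mathbf Y^{(r-1)}\to\mathbf X^{(r)}\to\mathbf Y'
$$
as follows. The sequence $\mathbf X^{(s)}$ is drawn from $P_{\mathbf X|S\mathbf Y}(\cdot|S,\mathbf Y^{(s-1)})$, and $\mathbf Y^{(s)}$ is its output through $W_i$. The last sequence $\mathbf Y'$ is the output of $\mathbf X^{(r)}$ through $W_j$.

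Each $(S,\mathbf X^{(s)})$ has the law of $(S,\mathbf X)$. For $1\le s<r$, the sequences $\mathbf Y^{(s-1)}$ and $\mathbf Y^{(s)}$ are conditionally independent outputs of $\mathbf X^{(s)}$. Let $U_t^{(s)}$ be $U_t$ evaluated at $(S,\mathbf Y^{(s)})$.

Take the coordinates of all these variables at a uniformly random time. They lie in a compact space, so their joint law converges weakly along a subsequence of $n$, to which we restrict. Denote the limit variables by $X^{(s)},Y^{(s)},U^{(s)},Y'$, and put $U=U^{(0)}$. They have the following properties.

- **(a)** For $1\le s<r$, the law of $X^{(s)}$ given $U^{(s)}$ is $U^{(s)}$, and its law given $U^{(s-1)}$ is $U^{(s-1)}$.
- **(b)** For $1\le s<r$, given $(X^{(s)},U^{(s-1)},U^{(s)})$, the variables $Y^{(s-1)}$ and $Y^{(s)}$ are independent with law $W_i(\cdot|X^{(s)})$.
- **(c)** Order the variables as $U^{(0)},Y^{(0)},X^{(1)},Y^{(1)},U^{(1)},X^{(2)},\dots,X^{(r)},Y'$. Given the preceding variables, $X^{(s)}$ has law $\beta(U^{(s-1)},Y^{(s-1)})$, $Y^{(s)}$ has law $W_i(\cdot|X^{(s)})$ for $s\ge1$, and $Y'$ has law $W_j(\cdot|X^{(r)})$.

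Each property holds before the limit. It passes to the limit because it can be expressed by the vanishing of expectations of continuous functions. For $\beta$, one first multiplies by its denominator, which is almost surely positive by (a) and (b).

We also use the lower semicontinuity of mutual information under weak convergence [14]. It implies that the conditional entropy of a finite-valued variable is upper semicontinuous.

*Step 2: the support of $U$ is a whole component.* We have $\mathbb EU=P$. Also $\mathbb Ee(U)\le D$, because $\mathbb Ee(U_t)$ is the least distortion at time $t$ attainable from $(S,\mathbf Y)$. Since $\mathbf Y$ determines the components recorded in $S$,
$$
h(P)-R-o(1)\le\frac1nH(\mathbf X|S,\mathbf Y)\le\frac1n\sum_tH(X_t|S,\mathbf Y)=\mathbb Eh(U)+o(1).
$$
By (7), $\mathbb Eh(U)\le h(P)-R$. Therefore
$$
\lim\frac1nH(\mathbf X|S,\mathbf Y)=\lim\frac1n\sum_tH(X_t|S,\mathbf Y)=\mathbb Eh(U)=h(P)-R.\tag{8}
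$$

For $0<\tau<1$, put $u_\tau=(1-\tau)u+\tau P$. Then $\mathbb EU_\tau=P$ and $\mathbb Ee(U_\tau)\le D+\tau$. By (7), (8), and the convexity of $R_{\rm WZ}$ at $D>0$,
$$
\mathbb E[h(U_\tau)-h(U)]\le R_{\rm WZ}(D)-R_{\rm WZ}(D+\tau)=O(\tau).\tag{9}
$$

On the other hand, $h(u)$ equals $H(u)-H(uW_i)$ plus a linear function of $u$. For fixed $u$, it follows that
$$
h(u_\tau)-h(u)=\bigl(P\{u=0\}-(PW_i)\{uW_i=0\}\bigr)\,\tau\log\frac1\tau+O(\tau).
$$
Only inputs outside the support of $u$ can produce an output in $\{uW_i=0\}$. So the coefficient in parentheses is strictly positive if an edge of $\Gamma_i$ leaves the support of $u$. Moreover, concavity gives $(h(u_\tau)-h(u))/\tau\ge-\log|\mathcal X|$ for all $u$.

By Fatou's lemma and (9), almost surely no edge leaves the support of $U$. That support lies within one component of $\Gamma_i$, so it is a whole component. The same holds for each $U^{(s)}$, which has the same law as $U$.

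*Step 3: all the $U^{(s)}$ are equal.* The law of $(S,\mathbf X^{(s)},\mathbf Y^{(s-1)},\mathbf Y^{(s)})$ does not depend on $s$, so it suffices to treat $s=1$. In this step, write $X,Y,\tilde Y,\tilde U$ for $X^{(1)},Y^{(0)},Y^{(1)},U^{(1)}$, and likewise for sequences. Put $O=(S,\mathbf Y^{(0)})$.

Since the channel is memoryless, $I(\mathbf X;\tilde{\mathbf Y}|O)\le\sum_tI(X_t;\tilde Y_t|O)$. With (8), this gives
$$
\sum_tH(X_t|U_t,\tilde U_t,Y_t,\tilde Y_t)\ge H(\mathbf X|O,\tilde{\mathbf Y})\ge\sum_tH(X_t|O,\tilde Y_t)-o(n).
$$
Each term on the right equals $\mathbb Eh_2(U_t)$, where $h_2(u)$ is the entropy of an input with law $u$ given two independent outputs of $W_i$. The function $h_2$ is continuous. Passing to the limit and using (a) and (b), we obtain
$$
H(X|U,\tilde U,Y,\tilde Y)\ge\mathbb Eh_2(U)=H(X|U,Y,\tilde Y).
$$
Thus $X$ and $\tilde U$ are independent given $(U,Y,\tilde Y)$.

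Let $\pi$ be the law of $X$ given $(U,\tilde U)$. Almost surely, its support lies in that of $U$. Consider the outcomes $Y=\tilde Y=y$. Whenever $(\pi W_i)(y)>0$, the conditional independence shows that the vectors
$$
\bigl(\pi(x)W_i(y|x)^2\bigr)_x\quad\text{and}\quad\bigl(U(x)W_i(y|x)^2\bigr)_x
$$
are proportional. Hence, if $\pi(x)>0$ and $x'$ is adjacent to $x$ in $\Gamma_i$, then
$$
\frac{\pi(x')}{U(x')}=\frac{\pi(x)}{U(x)},
$$
where the denominators are positive by Step 2. The support of $U$ is connected, so $\pi=U$. By symmetry, $\pi=\tilde U$. Thus $U^{(s)}=U$ almost surely for all $s$.

*Step 4: decoder $j$ remains uncertain.* Let
$$
\mathbf B=(\mathbf X^{(1)},\mathbf Y^{(1)},\dots,\mathbf X^{(r-1)},\mathbf Y^{(r-1)}),
$$
and let $B$ be the corresponding limit variable. The chain rule gives
$$
H(\mathbf B,\mathbf X^{(r)},\mathbf Y'|O)=rH(\mathbf X|S,\mathbf Y)+(r-1)nH(Y_i|X)+nH(Y_j|X),
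$$
where the single-letter entropies are taken under $P$. By (c) and Step 3,
$$
H(B,X^{(r)},Y'|U,Y^{(0)})=r\,\mathbb Eh(U)+(r-1)H(Y_i|X)+H(Y_j|X).
$$
By (8), the first quantity divided by $n$ converges to the second. Now write
$$
H(\mathbf X^{(r)}|O,\mathbf Y')=H(\mathbf B,\mathbf X^{(r)},\mathbf Y'|O)-H(\mathbf Y'|O)-H(\mathbf B|\mathbf X^{(r)},\mathbf Y',O).
$$
The two subtracted terms are at most
$$
\sum_tH(Y'_t|U_t^{(0)},Y_t^{(0)})\quad\text{and}\quad\sum_tH(B_t|X_t^{(r)},Y'_t,U_t^{(0)},Y_t^{(0)}),
$$
respectively. Upper semicontinuity therefore yields
$$
\liminf\frac1nH(\mathbf X^{(r)}|O,\mathbf Y')\ge H(X^{(r)}|U,Y^{(0)},Y').\tag{10}
$$

Given $U$, each transition from $X^{(s)}$ to $X^{(s+1)}$ has positive probability of staying in place and of moving to any neighbor in $\Gamma_i$. This follows from (c) and Steps 2 and 3. Since $r=|\mathcal X|$, the law of $X^{(r)}$ given $(U,Y^{(0)})$ is positive on the whole component that supports $U$.

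Since $i\to j$, some component contains both ends of an edge of $\Gamma_j$. That component supports $U$ with positive probability, because $\mathbb EU=P$ has full support. The two ends can produce the same value of $Y'$. Hence the right side of (10) is positive.

Finally, $O$ contains $\phi_n(\mathbf X^{(r)})$, and $(\mathbf X^{(r)},\mathbf Y')$ has the law of $(X^n,Y_j^n)$. The distortion at decoder $j$ tends to zero, so (4) shows that the left side of (10) is zero. This contradiction proves the lemma. ∎
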